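# POLYNOMIAL SWITCHING BOUNDS AND POLYNOMIAL-TIME PATH-FOLLOWING FOR STRONGLY REGULAR SEMIALGEBRAIC DIFFERENTIAL GENERALIZED EQUATIONS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving a differential generalized equation (DGE), that is, a control system coupled with an inclusion, when its set-valued part is semialgebraic. The dimensions are fixed, the reference control is continuous, and the inclusion is strongly metrically regular along the solution. We first prove that in time $T$ a trajectory of an $L$-Lipschitz semialgebraic vector field enters and leaves a semialgebraic set at most $D^c(1+LT)$ times. Here $D$ bounds the number and the degrees of the defining polynomials, and $c$ depends only on the dimension. This gives a switching bound, polynomial in $D$, for DGEs with polynomial single-valued data. We then construct an adaptive path-following procedure, which is given the regularity constants but not the switching times. If the set-valued part has a rational description and the other data are analytic, accuracy $\varepsilon$ is reached with a number of function evaluations and bit operations polynomial in $\log(1/\varepsilon)$. For $C^p$ data, $p\ge2$, $O(\varepsilon^{-1/p})$ evaluations suffice, although the control may be merely Lipschitz. Given a good starting point, the analytic result extends to strongly regular boundary value problems, such as optimality systems.

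**Key Words.** differential generalized equation, strong metric regularity, semialgebraic mapping, switching, path-following, computational complexity.

**AMS Subject Classification (2020):** 49J53, 49J40, 65L70, 65Y20, 14P10, 34C10.

## 1. Introduction

We are concerned with computing a state $x:[0,T]\to\mathbb R^m$ and a control $u:[0,T]\to\mathbb R^n$ that satisfy

$$\dot x(t)=g(x(t),u(t)), \tag{1}$$

$$f(x(t),u(t))+F(u(t))\ni0. \tag{2}$$

The functions $g$ and $f$ are at least of class $C^2$, and $F:\mathbb R^n\rightrightarrows\mathbb R^d$ is set-valued. Until Section 5 the initial state is prescribed. Cibulka, Dontchev, Krastanov and Veliov [5] introduced this model under the name *differential generalized equation* (DGE). When $F$ is the normal cone mapping $N_U$ of a closed convex set, it is a differential variational inequality. Complementarity systems and the optimality systems of control constrained problems are of this form.

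We write $\|\cdot\|$ for the euclidean norm, $\mathbb B_r(x)$ for a closed ball, and $|I|$ for the length of an interval. A mapping is *strongly metrically regular* at $\bar u$ for $\bar y$ if its inverse has a single-valued Lipschitz localization around $\bar y$ for $\bar u$. Our assumption on a reference solution $(\bar x,\bar u)$ of (1)–(2) is:

**(R)** The control $\bar u$ is continuous, and for every $t\in[0,T]$ the mapping $\mathcal G_t=f(\bar x(t),\cdot)+F$ is strongly metrically regular at $\bar u(t)$ for $0$.

The following consequences of (R) are contained in [5, Theorems 13, 15 and 17].

**Theorem 1.** *Under* (R) *the control $\bar u$ is Lipschitz, and there are $a,b,\kappa>0$ such that, for every $t$, the mapping $s_t(y)=\mathcal G_t^{-1}(y)\cap\mathbb B_a(\bar u(t))$ is a $\kappa$-Lipschitz function on $\mathbb B_b(0)$. For $\xi$ near $\bar x(0)$ there is a solution $(x_\xi,u_\xi)\in C^1\times C$ with $x_\xi(0)=\xi$. It depends on $\xi$ in a Lipschitz way and equals $(\bar x,\bar u)$ for $\xi=\bar x(0)$.*

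Under (R), the Euler–Newton procedure of [5] reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ steps. Its authors identify the lack of smoothness of the control as the barrier to higher accuracy, and they leave higher-order methods open even for smoother controls.

Two very different outcomes are conceivable. A differential equation with a $C^p$ right side can be solved with $O(\varepsilon^{-1/p})$ evaluations [12], and a polynomial one in time polynomial in $\log(1/\varepsilon)$ [18]. On the other hand, an equation with an easily computable Lipschitz right side can have a PSPACE-hard solution [13]. We show that, for semialgebraic $F$, a DGE satisfying (R) behaves like a smooth equation.

The main difficulty is to count the switchings of the solution. Knowing that their number is finite would not be enough. We have to replace the data by polynomials, and to control the signs of derivatives of the solution, with degrees and orders that grow with the number of digits required. The count must therefore be polynomial in the degrees and uniform in the coefficients.

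Let $D\ge2$ be an integer. A set in $\mathbb R^k$ has *complexity at most $D$* if membership in it is determined by the signs of at most $D$ real polynomials of degree at most $D$. The complexity of a mapping is that of its graph. The letter $c$ denotes constants that depend only on the dimensions and may change from one occurrence to the next. We use the following facts, see [1, Chapters 7 and 14].

**Theorem 2.** *Consider at most $D$ polynomials of degree at most $D$ in a fixed number of variables.*

(a) *They realize at most $D^c$ sign vectors.*

(b) *A set defined by a prenex first-order formula built from sign conditions on them has complexity at most $D^c$.*

(c) *If the coefficients are rational, an equivalent quantifier-free formula, or the truth value when there are no free variables, can be computed in time polynomial in the length of the formula.*

In (c), polynomials are written in dense form, and time means the number of bit operations. By (b), a bounded number of compositions, projections, infima and limits changes a complexity $D$ into at most $D^c$. A *partition* of an interval will mean a finite partition into intervals, single points being allowed. The common refinement of partitions with $N_1,\dots,N_s$ members has at most $N_1+\dots+N_s$ members.

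The paper is organized as follows. Section 2 contains the polynomial switching bound for Lipschitz semialgebraic vector fields (Theorem 7). Section 3 carries it over to DGEs with polynomial data that satisfy (R). In Section 4 we give a polynomial-time algorithm for Lipschitz semialgebraic equations in fixed dimension (Theorem 12) and deduce the cost estimates for DGEs with analytic or $C^p$ data (Theorem 13). Section 5 treats boundary value problems. Related work is discussed at the end of each section.

## 2. Switching bounds

We begin with a quantitative covering of an algebraic hypersurface by Lipschitz graphs.

**Lemma 3.** *Let $P\ne0$ be a polynomial of degree at most $D$ on $\mathbb R^k$, $k\ge1$. Its zero set is covered by at most $D^c$ sets, each of which is, in suitable orthonormal coordinates, the graph of a $D^c$-Lipschitz function $\psi:\mathbb R^{k-1}\to\mathbb R$ of complexity at most $D^c$.*

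*Proof.* Let $P_j(z,v)$ be the $j$-th derivative of $s\mapsto P(z+sv)$ at $0$. Divide $[1,2]^k$ into closed cubes of side $1/N$, where $N=4kD^4$. For such a cube $Q$ and a nonzero vector $\varsigma\in\{-1,0,1\}^D$, put

$$Y(Q,\varsigma)=\{z\mid P(z)=0,\ \operatorname{sign}P_j(z,v)=\varsigma_j\ \text{ for all } v\in Q,\ j=1,\dots,D\}.$$

By Theorem 2, at most $D^c$ of these sets are nonempty, and each has complexity at most $D^c$.

These sets cover the zeros of $P$. Indeed, let $P(z)=0$, and let $\Pi$ be the product of those polynomials $P_j(z,\cdot)$ that are not identically zero. There is at least one such factor, and $\deg\Pi\le D^2$. Markov's inequality [19] gives $|\partial_i\Pi|\le2D^4\max|\Pi|$ on $[1,2]^k$. Hence $\Pi$ has no zero on a cube $Q$ containing a point where $|\Pi|$ is maximal. Every $P_j(z,\cdot)$ has constant sign on this cube.

No two distinct points of $Y=Y(Q,\varsigma)$ lie on a line with direction $v\in Q$. Otherwise the restriction of $P$ to that line would be a nonzero polynomial with two roots at which all derivatives have the same signs, contrary to Thom's lemma [1].

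Choose orthonormal coordinates $(z',z'')\in\mathbb R^{k-1}\times\mathbb R$ with the last axis along the center of $Q$. This center has norm at most $2\sqrt k$, and $Q$ contains the ball of radius $1/(2N)$ around it. Consequently $|z''-w''|\le\lambda\|z'-w'\|$ for $z,w\in Y$, where $\lambda=4N\sqrt k$. If $Y$ is nonempty, it lies in the graph of

$$\psi(z')=\inf\{w''+\lambda\|z'-w'\|\mid w\in Y\}.$$

This function is $\lambda$-Lipschitz and has complexity at most $D^c$. ∎

The quantity that we shall control by induction is the direction in which the trajectory lies from a given graph. For $z\ne0$ write $\hat z=z/\|z\|$. We repeatedly use the elementary implication

$$z\ne0,\quad\|w-z\|\le\theta\|z\|,\quad\theta<1\qquad\Longrightarrow\qquad w\ne0,\quad\|\hat w-\hat z\|\le2\theta. \tag{3}$$

**Definition 4.** *A vector function $e$ is $\theta$-steady on an interval $J$ if either $e\equiv0$ on $J$, or $e$ has no zero in $J$ and $\|\hat e(t)-\hat e(t')\|\le\theta$ for all $t,t'\in J$.*

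**Lemma 5.** *Let $0<\alpha\le1/100$, let $\omega$ be a unit vector, and let $J$ be a bounded interval with $\mu|J|\le\alpha$. Suppose that $e$ is Lipschitz, $\nu$ is bounded and measurable, and*

$$\|\dot e-\nu\|\le\mu\|e\|,\qquad\big\|\nu-\|\nu\|\,\omega\big\|\le\alpha\|\nu\|\qquad\text{a.e. on }J.$$

*Then $J$ has a partition into at most $4/\alpha$ intervals on each of which $e$ is $45\alpha$-steady.*

*Proof.* We may assume that $J$ is closed. Write $\dot e=Ae+\nu$, where $A=(\dot e-\nu)e^T/\|e\|^2$ if $e\ne0$ and $A=0$ otherwise. Then $\|A\|\le\mu$. The fundamental matrix $\Phi$ of $A$, normalized at a point of $J$, differs from the identity by at most $2\alpha$, and so does $\Phi^{-1}$. For $z=\Phi^{-1}e$ we obtain

$$\|e-z\|\le2\alpha\|z\|,\qquad\big\|\dot z-\|\nu\|\,\omega\big\|\le3\alpha\|\nu\|.$$

Let $\|z\|$ attain its minimum on $J$ at $t_0$, and put

$$\gamma(t)=\int_{t_0}^t\|\nu\|,\qquad\ell(t)=z(t_0)+\gamma(t)\omega.$$

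Then $\|z-\ell\|\le3\alpha|\gamma|$. By the choice of $t_0$,

$$(1-3\alpha)|\gamma(t)|\le\|z(t)-z(t_0)\|\le2\|z(t)\|.$$

Thus $\|z-\ell\|\le9\alpha\|z\|$. It follows that $e$, $z$ and $\ell$ have the same zeros. By (3), $\|\hat e-\hat\ell\|\le22\alpha$ at all other points.

The point $\ell(t)$ moves monotonically along a straight line. If the line misses the origin, $\hat\ell$ moves monotonically along a half circle. Otherwise $\ell$ is successively a negative multiple of $\omega$, zero, and a positive multiple of $\omega$, some of these stages being possibly absent. In either case there is a partition into at most $4/\alpha$ intervals on which $\ell$ is $\alpha$-steady. On these intervals $e$ is $45\alpha$-steady. ∎

In the next two statements $G:\mathbb R^m\to\mathbb R^m$ is an $L$-Lipschitz function of complexity at most $D$, and $x$ solves

$$\dot x(t)=G(x(t)) \tag{4}$$

on a bounded interval $I$.

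**Proposition 6.** *Let $0\le k<m$, and write $x=(\xi,\eta)\in\mathbb R^k\times\mathbb R^{m-k}$ in some orthonormal coordinates. Let $\varphi:\mathbb R^k\to\mathbb R^{m-k}$ be $D$-Lipschitz and of complexity at most $D$. Then $I$ has a partition into at most $D^c(1+L|I|)$ intervals on each of which the offset*

$$e(t)=\eta(t)-\varphi(\xi(t))$$

*is $(1/D)$-steady.*

*Proof.* We use induction on $k$. Write $G=(G_1,G_2)$ according to the splitting. The one-sided directional derivative $\varphi'(\xi;v)$ exists everywhere, because a bounded semialgebraic function of one variable has one-sided limits. It is $D$-Lipschitz in $v$. Define

$$\nu(\xi)=G_2(\xi,\varphi(\xi))-\varphi'\big(\xi;G_1(\xi,\varphi(\xi))\big).$$

This function has complexity at most $D^c$. The function $e$ is Lipschitz, with right derivative $G_2(x)-\varphi'(\xi;G_1(x))$. Therefore

$$\|\dot e(t)-\nu(\xi(t))\|\le\mu\|e(t)\|\quad\text{a.e.},\qquad\mu=(1+D)L. \tag{5}$$

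Let $\alpha=1/(100D)$, and choose an $\alpha$-net $\{\omega_i\}$ of the unit sphere of $\mathbb R^{m-k}$ with at most $D^c$ points. The sets

$$A_i=\big\{\xi\ \big|\ \big\|\nu(\xi)-\|\nu(\xi)\|\,\omega_i\big\|\le\alpha\|\nu(\xi)\|\big\}$$

cover $\mathbb R^k$ and have complexity at most $D^c$. If $k=0$, divide $I$ into intervals $J$ with $\mu|J|\le\alpha$ and apply Lemma 5. This starts the induction.

Let $k\ge1$. Apply Lemma 3 to all the nonzero polynomials that describe the sets $A_i$. We obtain at most $D^c$ graphs $Y_l\subset\mathbb R^k$ that cover their zeros. In the coordinates belonging to $Y_l$ we have $\xi=(\xi',\xi'')$ and $Y_l=\{\xi''=\psi_l(\xi')\}$. The function

$$\xi'\mapsto\big(\psi_l(\xi'),\ \varphi(\xi',\psi_l(\xi'))\big)$$

is defined on $\mathbb R^{k-1}$, and its Lipschitz constant and complexity are at most $D^c$. The offset of $x$ from its graph is $e_l=(w_l,\tilde e_l)$, where

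$$w_l=\xi''-\psi_l(\xi'),\qquad\tilde e_l=\eta-\varphi(\xi',\psi_l(\xi')).$$

In particular,

$$\|e-\tilde e_l\|\le D|w_l|. \tag{6}$$

Put $\theta=1/(8D^2)$. Apply the induction hypothesis to every $e_l$, with a suitable power of $D$ in place of $D$, and take a common refinement. After a further subdivision we have a partition of $I$ into at most $D^c(1+L|I|)$ intervals $J$ such that $\mu|J|\le\alpha$ and every $e_l$ is $\theta$-steady on $J$. Fix one such interval.

Suppose first that no $w_l$ has a zero in $J$. Then $\xi(t)$ avoids all the sets $Y_l$, so the polynomials describing the $A_i$ keep their signs along $\xi(J)$. Hence $\xi(J)$ lies in a single $A_i$. By (5) and Lemma 5, $J$ splits into at most $400D$ intervals on which $e$ is $(1/D)$-steady.

Suppose now that $w_l(t_0)=0$ for some $l$ and some $t_0\in J$. If $e_l\equiv0$ on $J$, then $e\equiv0$ by (6). Otherwise $\hat e_l(t_0)=(0,\omega)$ for a unit vector $\omega$. Steadiness of $e_l$ gives, throughout $J$,

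$$|w_l|\le\theta\|e_l\|,\qquad\big\|\tilde e_l-\|e_l\|\,\omega\big\|\le\theta\|e_l\|.$$

Together with (6), this yields $\big\|e-\|e_l\|\,\omega\big\|\le2D\theta\|e_l\|$. By (3), $e$ has no zero in $J$ and $\|\hat e-\omega\|\le4D\theta=1/(2D)$. So in this case $e$ is $(1/D)$-steady on all of $J$. ∎

We come to the main result of this section.

**Theorem 7.** *For each $m$ there is $c$ with the following property. Let $G:\mathbb R^m\to\mathbb R^m$ be $L$-Lipschitz, and let $G$ and $S\subset\mathbb R^m$ have complexity at most $D$. For every solution $x$ of* (4) *on a bounded interval $I$, there is a partition of $I$ into at most*

$$D^c(1+L|I|)$$

*intervals, on each of which $x$ stays in $S$ or stays outside $S$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. By Lemma 3, the zeros of the nonzero polynomials describing $S$ are covered by at most $D^c$ Lipschitz graphs. Apply Proposition 6, with $k=m-1$ and a power of $D$ in place of $D$, to each of them. We obtain a partition into at most $D^c(1+L|I|)$ intervals $J$ such that, for each graph, $x(J)$ either avoids the graph or is contained in it.

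If $x(J)$ avoids all the graphs, then it lies in $S$ or in the complement of $S$. If $x(J)$ is contained in a graph $\{\eta=\psi(\xi)\}$, then on $J$

$$\dot\xi=G_1(\xi,\psi(\xi)).$$

This is an equation in $\mathbb R^{m-1}$ with a $D^cL$-Lipschitz right side of complexity at most $D^c$. The induction hypothesis, applied to the set $\{\xi\mid(\xi,\psi(\xi))\in S\}$, splits $J$ into at most $D^c(1+L|J|)$ intervals of the required kind. Summing over $J$ completes the proof. ∎

If $G$ is given only on a closed convex semialgebraic set containing the trajectory, we compose it with the projection onto that set and include the set in the complexity bound. In this way the theorem applies to polynomial vector fields, also in complex time.

**Corollary 8.** *Let $G:\mathbb C^m\to\mathbb C^m$ and $P:\mathbb C^m\to\mathbb C$ be polynomial of degree at most $D$. Let $x$ be a holomorphic solution of* (4) *in the disc $|t|<R$, with values in a closed ball on which $G$ is $L$-Lipschitz. Then $P\circ x$ either vanishes identically or has at most $D^c(1+LR)$ zeros in the disc, counted with multiplicity.*

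*Proof.* Suppose $P\circ x\not\equiv0$, and take $R'<R$ such that it has no zero on $|t|=R'$. For $A>0$, the functions $z(s)=x(R'e^{is})$ and $\zeta(s)=Ae^{is}$ solve

$$\dot z=iR'A^{-1}\zeta\,G(z),\qquad\dot\zeta=i\zeta.$$

If $A$ is large, the right side is $(2+LR)$-Lipschitz on the product of the ball and $\{|\zeta|\le A\}$. Theorem 7, in real dimension $2m+2$, bounds the number of sign changes of $\operatorname{Re}P(z(s))$ on $[0,2\pi]$ by $D^c(1+LR)$. This bounds the winding number of $P\circ z$. Apply the argument principle and let $R'\to R$. ∎

**Remark 2.1.** The exponent in Theorem 7 is at least $m$. Take $x_i(t)=e^{\lambda_it}$ with rationally independent $\lambda_i\in(0,1)$. The monomials of degree at most $D$ become $\binom{D+m}{m}$ distinct exponentials, which form a Chebyshev system. So some polynomial of degree at most $D$ changes sign $\binom{D+m}{m}-1$ times along $x$ on $[0,1]$. The exponent given by our proof is much larger than $m$.

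Coverings by Lipschitz graphs, without complexity estimates, go back to the L-regular decompositions of Kurdyka [15]. Passing from a set to the smaller set where the field changes its position relative to it is in the spirit of Khovanskii's use of Rolle's theorem [14]. For polynomial fields, Gabrielov [10] bounded the multiplicity of a single zero by a polynomial in the degrees. Novikov and Yakovenko [16] bounded the number of zeros, with a dependence on the degrees given by a tower of exponentials. Binyamini [2] obtained polynomial growth in the degree of $P$ for fields with algebraic coefficients that satisfy a condition on their orbits, and effective bounds in a much wider setting in [3]. Corollary 8 needs no arithmetic condition and no condition on the orbits.

## 3. Strong metric regularity

Assume (R), and let $a,b,\kappa$ be as in Theorem 1, with $\kappa\ge1$. Let $M\ge1$ bound the Lipschitz constants of $\bar x$ and $\bar u$, as well as the norms of $Dg$, $Df$ and $D^2f$ on all the sets $\mathbb B_a(\bar x(t))\times\mathbb B_a(\bar u(t))$. Put $\rho_0=\min\{1,a/2,b\}$, and for $0<\rho\le\rho_0$ define

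$$r=\frac{\rho}{32\kappa M},\qquad h=\frac r{2M},\qquad L=10\kappa M^2. \tag{7}$$

The next lemma reduces the DGE locally to a Lipschitz differential equation. It allows the data to be perturbed, which will be needed in Section 4.

**Lemma 9.** *Let $\tau\in[0,T]$, $\|x_*-\bar x(\tau)\|\le r$ and $\|u_*-\bar u(\tau)\|\le r$. Put $X=\mathbb B_{2r}(x_*)$ and $W=\mathbb B_\rho(u_*)$, and let $\pi$ be the projection onto $X$. Let $0\le\delta\le r$, and let $\tilde g,\tilde f$ be $C^1$ functions such that on $X\times W$*

$$\|g-\tilde g\|,\ \|f-\tilde f\|\le\delta,\qquad\|Dg-D\tilde g\|,\ \|Df-D\tilde f\|\le\frac1{4\kappa}. \tag{8}$$

(a) *For $x\in X$, the inclusion $\tilde f(x,u)+F(u)\ni0$ has a unique solution $u=\sigma(x)$ in $W$. The function $\sigma$ is $4\kappa M$-Lipschitz, and $G(x)=\tilde g(\pi x,\sigma(\pi x))$ is $L$-Lipschitz on $\mathbb R^m$.*

(b) *Let $t\in[\tau,\tau+h]\cap[0,T]$. Suppose that $f(x,u)+F(u)\ni0$, $\|x-\bar x(t)\|\le r/2$ and $\|u-\bar u(t)\|\le r/2$. Then $x\in X$ and*

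$$\|u-\sigma(x)\|\le2\kappa\delta,\qquad\|g(x,u)-G(x)\|\le3\kappa M\delta.$$

*Proof.* The set $X\times W$ lies in $\mathbb B_a(\bar x(\tau))\times\mathbb B_a(\bar u(\tau))$. On it define $\Delta_x(u)=f(\bar x(\tau),u)-\tilde f(x,u)$. Then

$$\|\Delta_x(u)\|\le3Mr+\delta\le\frac\rho{8\kappa}\le b,\qquad\|D_u\Delta_x(u)\|\le3Mr+\frac1{4\kappa}\le\frac1{2\kappa}.$$

Since $s_\tau(0)=\bar u(\tau)$, the function $\Theta_x=s_\tau\circ\Delta_x$ maps $W$ into $\mathbb B_{\rho/8}(\bar u(\tau))\subset W$. It is a contraction with constant $1/2$, and its fixed points are exactly the solutions in $W$ of the inclusion in (a). As $\Theta_x(u)$ is $2\kappa M$-Lipschitz in $x$, the fixed point is $4\kappa M$-Lipschitz. The Lipschitz constant of $G$ is at most $2M(1+4\kappa M)\le L$.

In (b), the choice of $h$ gives $(x,u)\in X\times W$. Moreover,

$$u=s_\tau\big(f(\bar x(\tau),u)-f(x,u)\big),$$

the argument having norm at most $3Mr\le b$. Hence $\|u-\Theta_x(u)\|\le\kappa\delta$, and so $\|u-\sigma(x)\|\le2\kappa\delta$. The last estimate follows from this and (8). ∎

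**Theorem 10.** *Let $g$ and $f$ be polynomial of degree at most $D$, and let $F$ and $S\subset\mathbb R^m\times\mathbb R^n$ have complexity at most $D$. If* (R) *holds, then $[0,T]$ has a partition into at most*

$$D^c\Big(1+\frac{\kappa M^2T}{\rho_0}\Big)$$

*intervals, on each of which $(\bar x,\bar u)$ stays in $S$ or stays outside $S$. The exponent depends only on $m$, $n$ and $d$.*

*Proof.* Use Lemma 9 with $\rho=\rho_0$, $(x_*,u_*)=(\bar x(\tau),\bar u(\tau))$, $\tilde g=g$, $\tilde f=f$ and $\delta=0$. On $[\tau,\tau+h]\cap[0,T]$ we have $\bar u=\sigma(\bar x)$ and $\dot{\bar x}=G(\bar x)$. The function $G$ and the set $\{x\in X\mid(x,\sigma(x))\in S\}$ have complexity at most $D^c$. Since $Lh<1$, Theorem 7 gives at most $D^c$ pieces on this interval. At most $1+T/h$ such intervals cover $[0,T]$. ∎

**Remark 3.1.** Let $F=N_U$, where $U\subset\mathbb R^n$ is a polyhedron with $k$ facets or is given by a $k\times k$ linear matrix inequality. Then $F$ has complexity polynomial in $k$. For fixed dimensions and regularity constants, the number of changes of the active set, or of the rank of the matrix, is thus polynomial in $k$ and in the degrees of $g$ and $f$. Remark 2.1, applied to $u-P(x)+N_{\mathbb R_+}(u)\ni0$ with $P$ suitably scaled, shows that the exponent must grow with $m$.

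Pang and Shen [17] excluded infinitely many switchings in finite time for strongly regular analytic systems with polyhedral constraints. Bounds that are uniform in the initial state, or in parameters, were obtained by Sussmann [23] and Shen [21], [22] for piecewise analytic and piecewise affine systems. The point of Theorems 7 and 10 is the polynomial dependence on the size of the description.

## 4. Discrete approximations and path-following

We first show that a solution of (4) is very well approximated by polynomials away from a small set of times.

**Lemma 11.** *Let $G$ be $L$-Lipschitz and of complexity at most $D$, and let $x$ solve* (4) *on $[0,T]$ with $\|\dot x\|\le V$. For each integer $q\ge1$ there is a set $E\subset[0,T]$ of at most $(qD)^c(1+LT)$ points with the following property. If an interval $J\subset[0,T]$ satisfies*

$$\operatorname{dist}(J,E)\ge12|J|\qquad\text{or}\qquad L|J|\le2^{-q}, \tag{9}$$

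*then $\dot x$ is approximated on $J$ by a polynomial of degree less than $q$ with uniform error at most $\sqrt m\,V2^{-q}$.*

*Proof.* Let $G^i$ be the $i$-th component of $G$. Take a family of polynomials in $(x,w)\in\mathbb R^m\times\mathbb R$ that describes its graph, and close it under $\partial_w$. The resulting family $\mathcal P_i$ has size and degrees at most $D^c$.

For each $x$, the fiber of the graph is the single point $G^i(x)$. Hence this point is a root of $P(x,\cdot)$ for some $P\in\mathcal P_i$ with $P(x,\cdot)\not\equiv0$. Passing to a derivative of $P$, we may take the root to be simple.

Apply Theorem 7 to all the sets $\{x\mid P(x,G^i(x))=0\}$, $P\in\mathcal P_i$. We obtain at most $D^c(1+LT)$ intervals, on each of which fixed polynomials $P_i\in\mathcal P_i$ satisfy

$$P_i(x,w_i)=0,\qquad\partial_wP_i(x,w_i)\ne0,\qquad\text{where }w(t)=G(x(t)).$$

By the implicit function theorem and the continuity of $w$, inside such an interval $z=(x,w)$ solves

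$$\dot x=w,\qquad\dot w_i=-\frac{D_xP_i(x,w_i)\,w}{\partial_wP_i(x,w_i)}.$$

This system has the form $\dot z=R(z)/Q(z)$, where $R$ and $Q$ are polynomial of degree at most $D^c$ and $Q(z(t))\ne0$. Therefore $z$ is analytic there, and $z^{(j)}=R_j(z)/Q(z)^{2j-1}$ with

$$R_1=R,\qquad R_{j+1}=Q\,(DR_j)R-(2j-1)\big((DQ)R\big)R_j.$$

In particular, $\deg R_j\le jD^c$. On each of these intervals apply Theorem 7 again, to the signs of the components of $R_{q+2}(x,G(x))$. Let $E$ consist of the endpoints of all the resulting intervals. Then $E$ has the stated size and contains $0$ and $T$. Between consecutive points of $E$, each function $\phi=\dot x_i$ is analytic and $\phi^{(q)}$ is monotone.

Let $\operatorname{dist}(t,E)\ge\lambda>0$. On one of the intervals $(t-\lambda,t)$ and $(t,t+\lambda)$ we have $|\phi^{(q)}|\ge|\phi^{(q)}(t)|$. The $q$-th finite difference of $\phi$ over that interval, with step $\lambda/q$, has absolute value at most $2^qV$. It equals $(\lambda/q)^q\phi^{(q)}(t')$ for some interior point $t'$. Hence

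$$|\phi^{(q)}(t)|\le V(2q/\lambda)^q.$$

Under the first condition in (9) take $\lambda=12|J|$. The Taylor remainder of order $q$ on $J$ is then at most $V(q/6)^q/q!\le V2^{-q}$. Under the second condition a constant approximation suffices, because $\dot x$ is $LV$-Lipschitz. ∎

The set $E$ is used only in the analysis. The following algorithm does not compute it.

**Theorem 12.** *For each fixed $m$ there is an algorithm with the following specification. The input consists of positive integers $L,T,B$, a point $x_0\in\mathbb Q^m$, and a quantifier-free formula with rational coefficients that defines the graph of an $L$-Lipschitz function $G:\mathbb R^m\to\mathbb R^m$. The output is a continuous piecewise polynomial function $y$ with rational coefficients such that*

$$\|y-x\|_\infty+\|\dot y-\dot x\|_\infty\le2^{-B}\quad\text{on }[0,T],$$

*where $x$ solves* (4) *with $x(0)=x_0$. The running time is polynomial in $L$, $T$, $B$ and the lengths of $x_0$ and of the formula.*

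*Proof.* Below, "polynomial" refers to these quantities.

*Parameters.* By Theorem 2(c), each component of $G(x_0)$ is a root of a nonzero rational polynomial of polynomial length. So we can compute an integer $V\ge\max\{1,e^{LT}\|G(x_0)\|\}$ with $\log V$ polynomial. Grönwall's lemma gives $\|\dot x\|\le V$.

For an integer $q\ge2$, put $\Lambda=2+2\lceil\log_2q\rceil$, and let $\tau$ be the largest power of two with $64\Lambda L\tau\le1$. Define

$$K=T/\tau,\qquad\varepsilon_k=2^{k-K-B-1}\quad(0\le k<K),\qquad\eta=\varepsilon_0/(12\Lambda).$$

Take the least $q$ for which $\sqrt m\,V2^{-q}\le\eta$. Since $K\le128\Lambda LT$ and $\Lambda=O(\log q)$, both $q$ and $K$ are polynomial.

The Lebesgue constant of the $q$ Chebyshev nodes in $[0,1]$ is at most $1+\frac2\pi\ln q$, see [19]. Round these nodes, with error at most $q^{-3}/4$, to dyadic numbers $s_1,\dots,s_q\in[0,1]$ with $O(\log q)$ bits. By Markov's inequality this at most doubles the Lebesgue constant. So the Lagrange basis of the rounded nodes satisfies $\sum_i|\ell_i|\le\Lambda$ on $[0,1]$.

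*The procedure.* Put $y(0)=x_0$, and treat the windows $[k\tau,(k+1)\tau]$ in order, starting with the whole window as the trial interval. On a trial interval $J=[t,t+h]$ in the $k$-th window, put $y^0\equiv y(t)$ and compute, for $j=0,\dots,q$,

$$y^{j+1}(t+hs)=y(t)+h\sum_{i=1}^q\gamma_i^j\int_0^s\ell_i,\qquad\big\|\gamma_i^j-G(y^j(t+hs_i))\big\|\le\eta. \tag{10}$$

The vectors $\gamma_i^j$ are taken from a fixed dyadic grid with mesh comparable to $\eta$. Accept $J$, and set $y=y^{q+1}$ on it, if

$$\max_J\|\dot y^{q+1}-G(y^{q+1})\|\le\varepsilon_k. \tag{11}$$

Otherwise bisect $J$ and treat first its left half and then its right half.

*Accuracy.* On the accepted part of the $k$-th window we have

$$\|y-x\|\le4\tau\varepsilon_k. \tag{12}$$

Indeed, by induction the error at the start of the window is at most $2\tau\varepsilon_k$. Then (11) and Grönwall's lemma bound the error by $3\tau\varepsilon_ke^{L\tau}\le4\tau\varepsilon_k$. It follows that $\|\dot y-\dot x\|\le\varepsilon_k+4L\tau\varepsilon_k\le2\varepsilon_k$. As $\varepsilon_k\le2^{-B-2}$, the required accuracy holds.

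*Number of steps.* Apply Lemma 11 to the exact solution $x$. We claim that every trial interval satisfying (9) is accepted. Put $d_j=\max_J\|y^j-x\|$. The interpolation error for $\dot x$ on $J$ is at most $(1+\Lambda)\eta$, so (10) gives

$$\max_J\|\dot y^{j+1}-\dot x\|\le\Lambda(Ld_j+\eta)+(1+\Lambda)\eta\le\Lambda Ld_j+\varepsilon_k/4. \tag{13}$$

Using (12) at the left endpoint of $J$, we get

$$d_{j+1}\le\tfrac{17}4\tau\varepsilon_k+\tfrac1{64}d_j,\qquad d_0\le\tau(4\varepsilon_k+V).$$

Since $V2^{-q}\le\varepsilon_k/12$, both $d_q$ and $d_{q+1}$ are at most $5\tau\varepsilon_k$. By (13), the left side of (11) is at most

$$\Lambda Ld_q+\varepsilon_k/4+Ld_{q+1}<\varepsilon_k.$$

This proves the claim.

A rejected interval therefore has length $\tau2^{-j}$ with $j<q$, and it lies within $12$ times its length of $E$. For each $j$, a point of $E$ accounts for at most $26$ such intervals. The total number of trials is at most $K+52q\,\#E$, which is polynomial.

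*Cost of a step.* All step sizes are powers of two, not smaller than $\tau2^{-q}$. The nodes and the grid for the $\gamma_i^j$ are fixed. Hence the coefficients of all polynomials in (10), written in the variable $s$, have a common denominator of polynomial length. Their numerators also have polynomial length: the recursion for $d_j$ holds on every trial interval once $(1+\Lambda)V$ is added to the right side of (13).

Each $\gamma_i^j$ is found by bisection with polynomially many uses of Theorem 2(c). The test (11) is the sentence

$$\forall t'\in J\ \ \forall w:\quad(y^{q+1}(t'),w)\in\operatorname{gph}G\ \Longrightarrow\ \|\dot y^{q+1}(t')-w\|^2\le\varepsilon_k^2.$$

It has $m+1$ variables and polynomial length, so it is decided in polynomial time. ∎

We return to the DGE. The functions $g$ and $f$ need no longer be algebraic. They are accessed through an *oracle*, which returns their values at a rational point with a requested number of correct digits. The algorithm is given the constants $a,b,\kappa,M$ of Section 3. It is also given bounds for the derivatives of $g$ and $f$ in a neighborhood of the solution: up to order $p$ in the $C^p$ case, and in the form of Cauchy estimates in the analytic case.

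**Theorem 13.** *Let $T$ be rational, let the graph of $F$ be defined by a quantifier-free formula with rational coefficients, and let $(\bar x,\bar u)$ satisfy* (R). *Suppose that $g$, $f$ and $(\bar x(0),\bar u(0))$ are available from an oracle. For every $\varepsilon\in(0,1/2)$ one can compute piecewise polynomial functions $y$ and $v$ with*

$$\sup_{t\in[0,T]}\big(\|y(t)-\bar x(t)\|+\|v(t)-\bar u(t)\|\big)\le\varepsilon$$

*at the following cost.*

(i) *If $g$ and $f$ are analytic, the numbers of oracle calls and of bit operations are bounded by a polynomial in $\log(1/\varepsilon)$.*

(ii) *If $g$ and $f$ are of class $C^p$, $p\ge2$, then $O(\varepsilon^{-1/p})$ oracle calls and $O(\varepsilon^{-1/p}\log^c(1/\varepsilon))$ bit operations suffice.*

*Each call asks for $O(\log(1/\varepsilon))$ digits.*

*Proof.* We may assume that $\varepsilon$ is small, that $\kappa$ and $M$ are integers, and that $\rho$ is a power of two. Let $r,h,L$ be as in (7). The letter $C$ denotes constants independent of $\varepsilon$, of $\rho$, and of the degree $q$ in the analytic case.

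*Polynomial models.* Put $N=m+n$. For a rational point $(x_*,u_*)$ near the solution, consider the cube with this center and side $2\rho$. Let $\tilde g,\tilde f$ interpolate the oracle values on the uniform tensor grid with $q+1$ nodes in each direction. The Lebesgue constant of this interpolation is at most $2^{Nq}$.

Suppose that, on the cube, the Taylor polynomials of degree $q$ approximate $g$ and $f$ within $\omega$, and their derivatives within $\omega'$. Request the values with accuracy $\omega$. The interpolants then differ from the Taylor polynomials by at most $2^{Nq+1}\omega$. By Markov's inequality, the errors of the models and of their derivatives are at most

$$C2^{Nq}\omega\qquad\text{and}\qquad\omega'+Cq^2\rho^{-1}2^{Nq}\omega,$$

respectively.

In case (ii) take $q=p-1$. Then $\omega=C\rho^p$ and $\omega'=C\rho^{p-1}$, so (8) holds for small $\rho$ with $\delta=C\rho^p$.

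In case (i) we may take $\omega=\omega'=C(C\rho)^q$. Fix $\rho$ so small that $2^NC\rho\le1/4$. Then (8) holds for large $q$ with $\delta=C2^{-q}$.

In both cases $\delta/r$ tends to zero with $\delta$.

*One step.* Let $t_k=kh$, the last step being shortened if necessary. Start from a rational pair $(x_0,u_0)$ within $\delta$ of $(\bar x(0),\bar u(0))$. Given $(x_k,u_k)$ within $r/2$ of $(\bar x(t_k),\bar u(t_k))$, construct the models centered at this pair. Let $\sigma$ and $G$ be the functions of Lemma 9. By Theorem 2(c), a quantifier-free description of the right side of

$$\dot x=G(x),\qquad\dot w=\sigma(\pi x),\qquad x(t_k)=x_k,\quad w(t_k)=0 \tag{14}$$

can be computed in time polynomial in the length of the models. Its Lipschitz constant is at most $L+4\kappa M$.

Solve (14) by Theorem 12 on a unit interval with accuracy $h\delta$, and keep the part over $[t_k,t_{k+1}]$. Let $y$ be the computed first component and $v$ the derivative of the computed second component. Obtain $(x_{k+1},u_{k+1})$ by rounding their values at the right endpoint with error at most $h\delta$.

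*Error.* Let $\tilde x$ be the first component of the exact solution of (14), and put $d_k=\|x_k-\bar x(t_k)\|$. Lemma 9(b) gives $\|\dot{\bar x}-G(\bar x)\|\le3\kappa M\delta$ on $[t_k,t_{k+1}]$. On this interval, therefore,

$$\|\tilde x-\bar x\|\le e^{Lh}(d_k+3\kappa Mh\delta),\qquad\|v-\bar u\|\le h\delta+4\kappa M\|\tilde x-\bar x\|+2\kappa\delta.$$

In particular, $d_{k+1}\le e^{Lh}(d_k+3\kappa Mh\delta)+2h\delta$. The discrete Grönwall lemma shows that all state and control errors are at most $C\delta$. For small $\delta$ this is less than $r/2$, so the construction can be continued up to $T$.

*Cost.* Choose $\delta$ comparable to $\varepsilon$, with $C\delta\le\varepsilon$. In case (i) the number of steps is fixed and $q=O(\log(1/\varepsilon))$. In case (ii) the degree is fixed and there are $O(\varepsilon^{-1/p})$ steps. Each step uses $O((q+1)^N)$ oracle calls. By Theorem 12, it takes time polynomial in $\log(1/\varepsilon)$, with an exponent depending only on the dimensions. ∎

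**Remark 4.1.** The number of evaluations in (ii) has the best possible order for deterministic algorithms, in the worst case over bounded sets of data. This is seen already for $\dot x_1=1$, $\dot x_2=\phi(x_1)$. Given any $k$ sample points, bumps placed between them produce a function of bounded $C^p$ norm that vanishes at these points and has an integral of order $k^{-p}$. Note also that (ii) covers solutions with infinitely many switchings, such as $u=\max\{0,\phi(t)\}$ with an oscillating $\phi\in C^\infty$. Only the polynomial models need to switch finitely often.

**Remark 4.2.** Some restriction on $F$ is necessary. For any Lipschitz $G$, equation (4) is a DGE satisfying (R), with

$$g(x,u)=u_2,\qquad f(x,u)=(-x,0),\qquad F(u)=(u_1,\,u_2-G(u_1)).$$

By [13], there is a polynomial-time computable $G$ of class $C^1$ for which the solution is PSPACE-hard. So in (i), semialgebraicity of $F$ cannot be replaced by polynomial-time computability, unless P = PSPACE.

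After [5], path-following schemes for DGEs with errors $O(h)$ and $O(h^2)$ were studied in [6]. An $o(h)$ estimate for parametric inclusions is obtained in [20]. The second-order estimate for optimal control in [8] assumes that the derivative of the control has bounded variation. Multiple-arc methods can converge geometrically when the arc structure is supplied, see e.g. [24].

The iteration (10) is an iterated collocation Runge–Kutta method [11], and (11) is a form of defect control [9]. Deriving bounds for derivatives from their signs goes back to the work of Yomdin [25] and Gromov. Its combination with polynomial complexity bounds is used by Binyamini, Novikov and Zak [4] for counting rational points. Theorem 7 is what makes this device available for DGEs.

## 5. Boundary value problems and optimal control

We now replace the initial condition by

$$\chi(x(0),x(T))=0, \tag{15}$$

where $\chi:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ is of class $C^1$. The associated mapping, from $W^{1,\infty}\times L^\infty$ to the subsets of $L^\infty\times\mathbb R^m\times L^\infty$, is

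$$(x,u)\mapsto\big(\dot x-g(x,u),\ \chi(x(0),x(T)),\ f(x,u)+F(u)\big). \tag{16}$$

**Corollary 14.** *Let $T$ and $F$ be as in Theorem 13, let $g$ and $f$ be analytic, and let $g,f,\chi$ be available from an oracle. Suppose that a solution $(\bar x,\bar u)$ of* (1), (2), (15) *satisfies* (R), *and that* (16) *is strongly metrically regular at $(\bar x,\bar u)$ for $0$. Given the regularity constants and a rational point in a sufficiently small fixed neighborhood of $(\bar x(0),\bar u(0))$, the solution can be computed with uniform error $\varepsilon$ at a cost polynomial in $\log(1/\varepsilon)$.*

*Proof.* Put $\bar\xi=\bar x(0)$ and $\Psi(\xi)=\chi(\xi,x_\xi(T))$, with $x_\xi$ from Theorem 1. The function $\Psi$ is Lipschitz near $\bar\xi$, and the value of (16) at $(x_\xi,u_\xi)$ contains $(0,\Psi(\xi),0)$. Hence there is $\lambda\ge1$ such that, near $\bar\xi$,

$$\lambda^{-1}\|\xi-\bar\xi\|\le\|\Psi(\xi)\|\le\lambda\|\xi-\bar\xi\|. \tag{17}$$

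In the proof of Theorem 13(i) the radius $r$ is fixed. For $\xi$ near $\bar\xi$, the pair $(x_\xi,u_\xi)$ stays within $r/2$ of the reference solution, so Lemma 9(b) applies to it. That proof therefore computes $(x_\xi,u_\xi)$, and hence $\Psi(\xi)$, with the same cost bound for all such $\xi$. The starting control only needs to be within $r$ of $\bar u(0)$.

Suppose that $\|\xi_j-\bar\xi\|\le\theta$, with $\theta$ small. Choose a dyadic grid in $\mathbb B_{2\theta}(\xi_j)$ that comes within $\theta/(8\lambda^2)$ of every point of $\mathbb B_\theta(\xi_j)$. Its number of points can be bounded independently of $\theta$. Evaluate $\|\Psi\|$ on the grid with error at most $\theta/(8\lambda)$, and let $\xi_{j+1}$ be a point with the least computed value.

By (17), $\|\Psi(\xi_{j+1})\|\le3\theta/(8\lambda)$, and so $\|\xi_{j+1}-\bar\xi\|\le\theta/2$. After $O(\log(1/\varepsilon))$ rounds the initial state is known with sufficient accuracy. One more run of the path-following procedure gives the result. ∎

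Consider the problem of minimizing $\varphi(y(T))+\int_0^T\ell(y,u)\,dt$ subject to $\dot y=g_0(y,u)$, $y(0)=y_0$ and $u(t)\in U$. Assume that the data are analytic and that $U$ is a closed convex semialgebraic set with a rational description. With the Hamiltonian $H=\ell+p^Tg_0$, the optimality system is

$$\dot y=D_pH,\qquad\dot p=-D_yH,\qquad D_uH+N_U(u)\ni0,\qquad y(0)=y_0,\qquad p(T)=D\varphi(y(T)).$$

It has the form (1), (2), (15) with $x=(y,p)$. Condition (R) is the setting in which [5, Theorem 18] gives a Lipschitz optimal control. Strong metric regularity in function spaces is the property usually derived from coercivity, see [7] and [5, Theorem 19]. Under these two conditions, and from a good starting point, Corollary 14 computes the state, the adjoint variable and the control to $B$ digits at a cost polynomial in $B$. No information on the number or the order of the constrained arcs is required.

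These are complexity estimates in fixed dimension. The exponents coming from quantifier elimination are large, and we do not claim that the procedure is efficient in practice. The best exponent in Theorem 7 remains undetermined. In particular, we do not know whether it can be taken linear in $m$.
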